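# On the Price of an Unknown Topology in Multi-Server Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-server caching system of Mital, Gündüz and Ling, each of $K$ users connects to $\rho$ out of $P$ servers, and the caches are filled before these connections are known. We ask how much latency this costs. The *price* of an unknown topology is the smallest factor within which one placement can match, on every topology, the best scheme designed for that topology. We consider $N\ge K$ files and servers of capacity $N/\rho$ that encode each file separately; user caches and transmissions are arbitrary. With *simultaneous* transmissions, the price is at most 33 for all parameters. With *successive* transmissions and user caches of at most half the server capacity, the price is $O(\log\rho)$, and it is $\Theta(\log\rho)$ once $P$ and $K$ are large enough. Some restriction on the cache size is necessary: when users and servers have equal capacities, the successive price is unbounded for every fixed $\rho\ge2$. The original scheme can lose a factor close to $\rho$ in both modes. Our schemes keep its server storage, and let the users cache parity symbols that no server holds.

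## I. Introduction

Coded caching fills user memories in advance so that one transmission can later serve many requests [3], [4]. In a small-cell network, the placement must be chosen without knowing either the requests or the small base stations (SBSs) that each user will reach. Mital, Gündüz and Ling [1] model this with $P$ servers, of which each user reaches $\rho$. Their servers store a maximum distance separable (MDS) code of every file, and their users cache uncoded segments.

Such a placement in effect divides each user's cache equally among its $\rho$ servers. A user who knew the topology would often divide it differently. If just one of its servers were crowded, it would spend its whole cache on the symbols of that server, and obtain about $\rho$ times the multicasting gain there.

In this work, we ask how much of this advantage can be recovered without knowing the topology. We compare one placement, on each topology, with the best scheme whose server and user placements are both designed for that topology. Throughout, there are $N\ge K$ files, and the servers have capacity $M_S=N/\rho$ and encode each file separately, as in the main scheme of [1]. The user caches, of capacity $M_U$, may be nonlinear and may mix files. The answer differs between the two transmission modes of [1].

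- With simultaneous transmissions, one placement is within a factor 33 of the optimum on every topology, for every cache size.
- With successive transmissions and $M_U\le M_S/2$, one placement is within a factor $23(\lceil\log_2\rho\rceil+3)$. In large enough networks, no placement achieves a factor below $(\ln\rho)/56$.
- With successive transmissions, $M_U=M_S$ and fixed $\rho\ge2$, every placement loses a factor $\Omega(\min\{P^{1/6},K^{1/8}\})$ on some topology.

The upper bounds hold for each topology, so they also hold for the average latency under any distribution of topologies.

The closest earlier result is in the extended version [2] of [1]. It proves that the original scheme minimizes the average successive latency under independent uniform connections, among schemes with uncoded user caches and MDS-coded servers. Naderializadeh, Maddah-Ali and Avestimehr [5] show that a network-independent placement is within a factor 24 of a network-aware one. They assume a single server that holds the whole library, uncoded placement, and delivery through multicast messages, so their theorem does not cover distributed storage. Knowledge of the topology has also been used to size shared caches [7].

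Several of our ingredients come from earlier work. Dividing a cache among the coded pieces of known relays is due to Zewail and Yener [6]. Parity symbols in user caches are used in [8], [9] to cope with an unknown set of active users. Our cyclic indexing of segments is a variant of the arrays in [10]. Our converse builds on the cut-set argument with several demand vectors from [3], which was extended to several scales in [11].

***Notations.*** We write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. A set used as a subscript denotes the corresponding tuple of variables. The $k$-th unit vector is $e_k$, and $H(\cdot)$ is entropy.

## II. System Model

There are $P$ servers, $K$ users, and $N\ge K$ independent files $W_1,\dots,W_N$, each uniform on $F$ bits. A *topology* $\tau$ assigns to each user $k$ a set $\mathcal Z_k$ of $\rho$ servers. The set of users of server $p$ is $\mathcal K_p$. We fix $M_S=N/\rho$ and a rational $M_U\in(0,N)$, and define
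$$\mu=\frac{M_U}{N},\qquad \gamma=\frac{M_U}{M_S}=\rho\mu .$$

In the placement phase, server $p$ stores $Y_p=(Y_{p,1},\dots,Y_{p,N})$, where $Y_{p,n}$ is any function of $W_n$ and $H(Y_p)\le M_SF$. User $k$ caches any function $V_k$ of the library with $H(V_k)\le M_UF$.

In the delivery phase, the topology and the demand vector $\mathbf d$ become known to all nodes. Server $p$ broadcasts to $\mathcal K_p$ a message of $R_p(\tau,\mathbf d)F$ bits, computed from $Y_p$, $\tau$ and $\mathbf d$. A scheme *serves* $\tau$ if, for every $\mathbf d$, each user $k$ recovers $W_{d_k}$ without error from $V_k$ and the messages of its servers. The successive and simultaneous latencies are
$$T_{\rm suc}(\tau)=\max_{\mathbf d}\sum_pR_p(\tau,\mathbf d),\qquad T_{\rm sim}(\tau)=\max_{\mathbf d}\max_pR_p(\tau,\mathbf d).$$

Let $T^*_{\rm suc}(\tau)$ be the infimum of $T_{\rm suc}(\tau)$ over all file sizes and all schemes that serve $\tau$. These schemes need not serve any other topology. A scheme is *oblivious* if it serves every topology with the same placement. The price of an unknown topology is
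$$\Pi_{\rm suc}=\inf_{\text{oblivious schemes}}\ \max_\tau\ \frac{T_{\rm suc}(\tau)}{T^*_{\rm suc}(\tau)} .$$
The quantities $T^*_{\rm sim}(\tau)$ and $\Pi_{\rm sim}$ are defined in the same way.

We count transmissions in *pieces* of $F/\rho$ bits. The *load* of server $p$ is $L_p(\tau)=\rho\,\mathbb E[R_p(\tau,\mathbf d)]$, where $\mathbf d$ is uniform over the vectors of distinct demands. Thus
$$\sum_pL_p(\tau)\le\rho T_{\rm suc}(\tau),\qquad \max_pL_p(\tau)\le\rho T_{\rm sim}(\tau).\tag{1}$$

## III. Coded Storage and Caching Schemes

Our two oblivious schemes share the construction below. They differ in the parity symbols that are cached and in the messages that are sent.

### A. Server Storage Placement

Fix an integer $m$ and a finite field $\mathbb F$ of characteristic two containing distinct elements $\alpha_1,\dots,\alpha_P,\xi_1,\dots,\xi_\rho$. File $W_n$ is divided into segments $W_{n,\omega}$, indexed by $\omega\in\mathbb Z_m^K$. Each segment consists of $\rho$ field elements and is regarded as a polynomial of degree less than $\rho$.

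Server $p$ stores $W_{n,\omega}(\alpha_p)$ for all $n$ and $\omega$, which is one piece per file. This is the storage of [1] with a Reed–Solomon code.

### B. User Cache Placement

A *pattern* is a family of sets $\mathcal D_x\subseteq[\rho]$, $x\in\mathbb Z_m$. User $k$ caches
$$W_{n,\omega}(\xi_i)\qquad\text{for all } n,\ \omega \text{ and } i\in\mathcal D_{\omega_k}.$$
The cache constraint is met if
$$\frac1m\sum_{x\in\mathbb Z_m}|\mathcal D_x|\le\gamma.\tag{2}$$

### C. Delivery Phase

For a *shift* $\sigma\in\mathbb Z_m$ and $\nu\in\mathbb Z_m^K$, define the polynomial
$$C_{\sigma,\nu}=\sum_{j=1}^K W_{d_j,\,\nu-\sigma e_j}.$$
Server $p$ *broadcasts shift $\sigma$* by sending $C_{\sigma,\nu}(\alpha_p)$ for all $\nu$. It can compute these values from its storage, and together they form one piece.

For user $k$ and segment index $\omega$, we have
$$C_{\sigma,\,\omega+\sigma e_k}=W_{d_k,\omega}+I,\qquad I=\sum_{j\ne k}W_{d_j,\,\omega+\sigma e_k-\sigma e_j}.\tag{3}$$
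Every segment index in the interference $I$ has $k$-th coordinate $\omega_k+\sigma$. Hence user $k$ knows $I(\xi_i)$ for all $i\in\mathcal D_{\omega_k+\sigma}$.

### D. Cache Splitting for a Known Topology

To bound $T^*$ from above, we use the single-server scheme of [4] with exact part sizes. For $q$ users and rational $y\in(0,1]$, each file is split into parts indexed by user sets $\mathcal A$. Part $\mathcal A$ has relative size $y^{|\mathcal A|}(1-y)^{q-|\mathcal A|}$ and is cached by the users in $\mathcal A$. Each user then caches a fraction $y$ of the library, and any demands can be met by sending at most $1/y-1$ files.

When the topology is known, each server can run this scheme on its own library of $N$ pieces, in the manner of [6]. If the fractions $y_p$ satisfy $\sum_{p\in\mathcal Z_k}y_p\le\gamma$ for all $k$, then server $p$ sends at most $1/y_p-1$ pieces. We call this *cache splitting*. Since $T^*$ is an infimum, irrational $y_p$ may also be used in bounding it.

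## IV. A Lower Bound for Every Topology

We first show that every scheme, however its caches are coded, must divide each cache among the user's servers in a certain sense.

Consider a scheme and a random experiment that is independent of the files. The experiment produces a finite sequence of *rounds*, each consisting of a topology served by the scheme and a demand vector. The library and the placement are the same in all rounds. Each server *records* its messages in an initial segment of the rounds, whose length may be random and may depend on the server.

Let $\eta_p$ be the expected number of bits recorded by server $p$, divided by $M_SF$. A recorded round with topology $\tau$ and uniformly random distinct demands contributes $L_p(\tau)/N$ to $\eta_p$.

**Lemma 1.** *Let $\mathcal U$ be a set of users who keep, in all rounds, the server sets $\mathcal Z_k$ that they have in one fixed topology served by the scheme. There are numbers $a_{k,p}\ge0$, for $k\in\mathcal U$ and $p\in\mathcal Z_k$, with the following properties. For every $k\in\mathcal U$,*
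$$\sum_{p\in\mathcal Z_k}a_{k,p}\le\gamma.\tag{4}$$
*Further, let $\mathcal J\subseteq\mathcal U$ be a nonempty set of users of server $p$. Suppose that each file, with probability at least $1-\epsilon$, is requested by a member of $\mathcal J$ in a round recorded by $p$. Then*
$$\sum_{k\in\mathcal J}a_{k,p}\ge1-\epsilon-\eta_p.\tag{5}$$

*Proof.* Measure entropy in units of $M_SF$ bits. The library then has entropy $\rho$, while $H(Y_p)\le1$ and $H(V_k)\le\gamma$.

Fix an outcome of the experiment. Let $X_p$ be the record of server $p$, and let $\mathcal N_{k,p}$ be the set of files requested by user $k$ in the rounds recorded by $p$. Define
$$A_{k,p}=1-H(Y_p)+H(Y_{p,\mathcal N_{k,p}}\mid X_p)\ \ge0 .$$
Since $X_p$ is a function of $Y_p$,
$$H(X_p)+H(Y_p\mid X_p,Y_{p,\mathcal N_{k,p}})=1-A_{k,p}.\tag{6}$$

Label the servers of user $k$ as $1,\dots,\rho$, in nondecreasing order of the number of recorded rounds. The user can decode any file, so $(V_k,Y_{[\rho]})$ determines the library. By the chain rule,
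$$\rho\le H(V_k)+\sum_{p=1}^\rho H(X_p)+\sum_{p=1}^\rho H(Y_p\mid V_k,X_{[\rho]},Y_{[p-1]}).$$

The conditioning in the $p$-th term determines all messages received by user $k$ in the rounds recorded by $p$. Indeed, those of servers $1,\dots,p-1$ can be computed from their storage, and those of the remaining servers are in their records. The conditioning therefore determines the files in $\mathcal N_{k,p}$, and hence $Y_{p,\mathcal N_{k,p}}$. By (6),
$$\rho\le\gamma+\sum_{p=1}^\rho(1-A_{k,p}),$$
that is, $\sum_pA_{k,p}\le\gamma$.

Next, put $\mathcal N=\bigcup_{k\in\mathcal J}\mathcal N_{k,p}$. Subadditivity, the bound $H(Y_p)\le1$ and the independence of the files give
$$\sum_{k\in\mathcal J}A_{k,p}\ \ge\ 1-H(Y_p)+H(Y_{p,\mathcal N})-H(X_p)\ =\ 1-\sum_{n\notin\mathcal N}H(Y_{p,n})-H(X_p).$$
The sum over $n\notin\mathcal N$ has expectation at most $\epsilon$, and $\mathbb E[H(X_p)]\le\eta_p$. Taking $a_{k,p}=\mathbb E[A_{k,p}]$ proves both claims. ∎

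We will twice use *Poisson rounds*. These arrive according to a Poisson process of rate one, each with a fresh, uniformly random vector of distinct demands. In one round, a given file is requested by one of $s$ given users with probability $s/N$. Hence, if server $p$ records until time $N/s$, then (5) holds with $\epsilon=1/e$ whenever $|\mathcal J|=s$.

A *plan* for a topology consists of positive integers $s_p$ and sets $\mathcal E_p\subseteq\mathcal K_p$ such that
$$|\mathcal E_p|\le s_p-1\ \ \text{for all }p,\qquad\sum_{p\in\mathcal Z_k:\ k\notin\mathcal E_p}\frac1{s_p}\le4\gamma\ \ \text{for all }k.\tag{7}$$
The members of $\mathcal E_p$ are the users whom server $p$ will serve individually.

**Theorem 2.** *If a scheme serves $\tau$ with loads $L_p$, then $\tau$ has a plan with $s_p=\lfloor3L_p\rfloor+1$ for all $p$. Moreover, for every user $k$ and every $\mathcal B\subseteq\mathcal Z_k$,*
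$$\sum_{p\in\mathcal B}L_p\ge|\mathcal B|-\gamma.\tag{8}$$

*Proof.* Use Poisson rounds on the topology $\tau$, with server $p$ recording until time $N/s_p$. Then $\eta_p=L_p/s_p<1/3$. Let
$$\mathcal E_p=\{k\in\mathcal K_p:\ a_{k,p}<1/(4s_p)\}.$$
If $\mathcal E_p$ contained $s_p$ users, their numbers $a_{k,p}$ would sum to less than $1/4$. By (5), they sum to at least $1-1/e-1/3>1/4$. Thus $|\mathcal E_p|\le s_p-1$, and the second condition in (7) follows from (4).

For (8), use the entropy units of Lemma 1. The messages of the servers in $\mathcal B$ have total length at least $H(W_{d_k}\mid V_k,Y_{\mathcal Z_k\setminus\mathcal B})$. Averaging over the demands gives
$$\frac1N\sum_{p\in\mathcal B}L_p\ \ge\ \frac1NH(W_{[N]}\mid V_k,Y_{\mathcal Z_k\setminus\mathcal B})\ \ge\ \frac{|\mathcal B|-\gamma}N.\qquad∎$$

If $\gamma\le1/2$, then (8) gives $L_p\ge1/2$ for every server that has a user. For these servers, the plan of Theorem 2 satisfies
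$$|\mathcal E_p|\le3L_p,\qquad s_p\le5L_p.\tag{9}$$

**Remark 3.** Conversely, every plan yields a scheme for the known topology. Server $p$ sends each member of $\mathcal E_p$ its requested piece, and uses cache splitting with $y_p=1/(4s_p)$ for its other users. It sends at most $5s_p-2$ pieces. For $\gamma\le1/2$ and the plan of Theorem 2, this is at most $21L_p$ at every server that has a user. In this range, plans therefore describe the achievable load vectors of every topology within a factor 21.

## V. Successive SBS Transmissions

A plan may give very different budgets $s_p$ to the servers of one user. We prepare for this with a pattern containing sets of sizes $1,2,4,\dots,\rho$. The user then decodes the pieces of its servers in decreasing order of budget.

**Theorem 4.** *In the model of Section II, if $M_U\le M_S/2$, then*
$$\Pi_{\rm suc}\le23(\lceil\log_2\rho\rceil+3).$$

*Proof.* **Placement.** Define
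$$J=\lceil\log_2\rho\rceil,\qquad \delta_i=\min\{2^i,\rho\},\qquad b=\left\lceil\frac{J+2}{2\gamma}\right\rceil,\qquad m=b2^J .$$
If $b\nmid x$, let $\mathcal D_x=\emptyset$. Otherwise let $\mathcal D_x=[\delta_i]$, where $i\in[0:J]$ is the largest index with $b2^i\mid x$. Then
$$\frac1m\sum_x|\mathcal D_x|=\frac1b+\sum_{i=1}^J\frac{\delta_i-\delta_{i-1}}{b2^i}\le\frac{J+2}{2b}\le\gamma,$$
so (2) holds. Since $\gamma\le1/2$, we also have $b\gamma\le(J+3)/2$.

For a user $k$, a segment $W=W_{d_k,\omega}$ and $i\in[0:J]$, take the shift $\sigma\in[0:b2^i-1]$ with $b2^i\mid\omega_k+\sigma$. Write the corresponding equation (3) as
$$C^{(i)}=W+I^{(i)}.$$
The user knows $I^{(i)}$ at $\xi_1,\dots,\xi_{\delta_i}$.

**Delivery.** Given a plan, server $p$ sends two kinds of messages.

1. For every $k\in\mathcal E_p$ and every segment $W$ requested by $k$, it sends the values of $W,C^{(0)},\dots,C^{(J)}$ at $\alpha_p$.
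2. If $\mathcal E_p\ne\mathcal K_p$, let $i_p$ be the least $i\in[0:J]$ with $\delta_i\ge\min\{\rho,4\gamma s_p\}$. The server broadcasts all shifts in $[0:b2^{i_p}-1]$. These contain $C^{(i)}(\alpha_p)$ for all $i\le i_p$, for every user and segment.

**Decoding.** Fix $k$ and $W$. Put $\mathcal B_{-1}=\emptyset$ and
$$\mathcal B_i=\{p\in\mathcal Z_k:\ k\notin\mathcal E_p,\ i_p\le i\},\qquad i\in[0:J].$$
We have $|\mathcal B_i|\le\delta_i$. This is clear if $\delta_i=\rho$. Otherwise every $p\in\mathcal B_i$ satisfies $1/s_p\ge4\gamma/\delta_i$, and the bound follows from (7).

We show by downward induction on $i$ that the user obtains $W(\alpha_p)$ for all $p\in\mathcal Z_k\setminus\mathcal B_i$. For $i=J$, these values are sent in step 1.

Suppose the claim holds for some $i\ge0$. Every server $p\in\mathcal Z_k\setminus\mathcal B_{i-1}$ has sent $C^{(i)}(\alpha_p)$, in step 1 or step 2. Subtracting the known values of $W$ gives $I^{(i)}$ at $\rho-|\mathcal B_i|$ server points. The cache gives it at $\delta_i\ge|\mathcal B_i|$ further points, so the user can interpolate $I^{(i)}$. It then finds
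$$W(\alpha_p)=C^{(i)}(\alpha_p)-I^{(i)}(\alpha_p)\qquad\text{for all }p\in\mathcal Z_k\setminus\mathcal B_{i-1}.$$
At $i=-1$, the user has $\rho$ values of $W$ and recovers it.

**Latency.** If server $p$ performs step 2, then (7) implies $4\gamma s_p\ge1$. The minimality of $i_p$ therefore gives $2^{i_p}\le8\gamma s_p$. The number of pieces sent by server $p$ is at most
$$(J+2)|\mathcal E_p|+8b\gamma s_p\ \le\ (J+2)|\mathcal E_p|+4(J+3)s_p.$$

Take any scheme that serves $\tau$, with loads $L_p$, and the plan given by Theorem 2. By (9), each server that has a user sends at most $23(J+3)L_p$ pieces, and the other servers are silent. The oblivious scheme uses the plan of least latency on each topology, so the theorem follows from (1). ∎

### A. Necessity of the Logarithm

The pattern above reserves memory for each of about $\log_2\rho$ scales. We next show that no placement avoids a loss of this order. The proof follows one group of users through a sequence of topologies. The group keeps its servers throughout, while the rest of the network changes.

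**Theorem 5.** *In the model of Section II, let $\rho\ge2$ and $M_U\le M_S/2$. Put $\Lambda=\sum_{i=1}^\rho1/i$ and $c=\lceil0.15\Lambda/\gamma\rceil$. Suppose that $P\ge\rho^2\Lambda+\rho$ and $K\ge c\rho^3$. Then there is a random topology, with uniformly distributed but dependent sets $\mathcal Z_k$, such that*
$$\mathbb E[T^*_{\rm suc}]\le\frac{4\Lambda}{\mu},\qquad\text{while every oblivious scheme has}\qquad\mathbb E[T_{\rm suc}]\ge\frac{\Lambda^2}{14\mu}.$$
*Consequently, $\Pi_{\rm suc}\ge\Lambda/56\ge(\ln\rho)/56$.*

*Proof.* **The topology.** Divide the users into $\rho^2$ groups, each with at least $c\rho$ members. Draw a *type* $h\in[\rho]$ with $\Pr(h\ge i)=1/i$, and let $w_h$ be the probability of type $h$. Then $\mathbb E[h]=\Lambda$.

The topology has $\rho$ layers. In a layer $i\le h$, the groups are partitioned in a fixed way into $P_i=\lceil\rho^2/i\rceil$ cells, each containing at most $i$ groups. A layer $i>h$ has a single cell containing all groups, so $P_i=1$.

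There are at most $\rho^2\Lambda+\rho\le P$ cells in all. Assign distinct servers to them uniformly at random. The users of group $g$ connect to the servers $p_1(g),\dots,p_\rho(g)$ of their $\rho$ cells. For every type, this is a uniformly random ordered tuple of distinct servers.

**Known topology.** For type $h$, let $S=\sum_i\sqrt{P_i}$. Since $\sum_{i\le h}i^{-1/2}\le2\sqrt h-1$,
$$S\le\rho\sum_{i\le h}i^{-1/2}+\rho\le2\rho\sqrt h.$$
Cache splitting with the fraction $\gamma\sqrt{P_i}/S$ in layer $i$ gives
$$T^*_{\rm suc}\le\frac{S^2}{\rho\gamma}\le\frac{4h}\mu.$$
Averaging over $h$ proves the first bound.

**Oblivious schemes.** Let $\ell_{g,i,h}$ be the expected load of server $p_i(g)$ under type $h$. A server in a layer $i\le h$ belongs to at most $i$ groups. Hence, by (1),
$$\sum_g\sum_hw_h\sum_{i\le h}\frac{\ell_{g,i,h}}i\le\rho\,\mathbb E[T_{\rm suc}].\tag{10}$$

Fix a group $g$ and an ordered tuple $(p_1,\dots,p_\rho)$ of distinct servers. Run Poisson rounds until time $N/c$. A round at time $u$ has as its type the largest $h\le\rho$ with $u\le N/(ch)$. Its topology is drawn independently from the distribution of that type, conditioned on group $g$ having the chosen tuple. The expected number of rounds of type $h$ is $Nw_h/c$.

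Let server $p_i$ record until time $N/(ci)$, so that it records exactly the rounds of type at least $i$. Apply Lemma 1 to the users of group $g$. Averaging (5) over the subsets of size $ci$ shows that the mean of $a_{k,p_i}$ over the group is at least $(1-1/e-\eta_{p_i})/(ci)$. By (4),
$$\gamma\ge\sum_{i=1}^\rho\frac{1-1/e-\eta_{p_i}}{ci}.$$

The average of $\eta_{p_i}$ over all tuples is $c^{-1}\sum_{h\ge i}w_h\ell_{g,i,h}$. Averaging also over the $\rho^2$ groups and using (10), we obtain
$$\gamma\ge\frac{(1-1/e)\Lambda}c-\frac{\mathbb E[T_{\rm suc}]}{\rho c^2}.$$
With $z=c\gamma/\Lambda$, this reads
$$\mathbb E[T_{\rm suc}]\ge\frac{\Lambda^2}\mu\,z\left(1-\frac1e-z\right).$$
Since $\gamma\le1/2$ and $\Lambda\ge3/2$, we have $0.15\le z\le0.15+1/3$. The concave function $z(1-1/e-z)$ exceeds $1/14$ at both ends of this interval, which proves the second bound. ∎

### B. Larger User Caches

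When $M_U=M_S$, a user can nearly dispense with one of its servers. The best amount of memory to hold back for the others then depends sharply on the topology, and the price is no longer bounded by a function of $\rho$.

**Theorem 6.** *In the model of Section II, let $\rho\ge2$ and $M_U=M_S$. If $v\ge\rho$ is an integer with $P\ge v^6+\rho-1$ and $K\ge v^8$, then $\Pi_{\rm suc}\ge v/9$.*

*Proof.* Put $r=\rho-1$ and $s=v^2$. Divide the users into $v^6$ groups with at least $s$ members each. In the *fine* topology, each group is a cell. In the *coarse* topology, there are $v^2$ cells of $v^4$ groups each. In both, every cell has its own server, and $r$ further servers are common to all users. Distinct servers are assigned to these roles uniformly at random.

If there are $G$ cells, use cache splitting with the fraction $\sqrt G/(r+\sqrt G)$ for the cell server and $1/(r+\sqrt G)$ for each common server. Since $\sqrt G\ge r$, this gives
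$$\rho T^*_{\rm suc}\le2r\sqrt G+r^2\le3r\sqrt G.$$

Suppose that an oblivious scheme is within a factor $\lambda$ of $T^*_{\rm suc}$ on every topology. Let $\ell_{\rm f}$ and $\ell_{\rm c}$ be the expected loads of the cell server of a uniformly random group, in the fine and coarse topologies respectively. Let $\ell_0$ be the expected total load of the common servers in the coarse topology. By (1),
$$v^6\ell_{\rm f}\le3\lambda rv^3,\qquad s\ell_{\rm c}+\ell_0\le3\lambda rv.\tag{11}$$

Fix a group, a set $\mathcal J$ of $s$ of its users, its cell server and the common servers. Give all $K$ users distinct offsets $o_k\in\mathbb Z_N$, where the offsets in $\mathcal J$ are $\lfloor jN/s\rfloor$ for $0\le j<s$. Draw a uniformly random bijection $\pi:\mathbb Z_N\to[N]$. In round $i\in[0:N-1]$, user $k$ requests file $\pi(o_k+i)$. Each round thus has uniformly random distinct demands.

The first $n=\lceil N/s\rceil\le2N/s$ rounds use coarse topologies and the rest use fine ones, each drawn conditionally on the fixed servers. The cell server records all rounds, during which every user requests every file. The common servers record the first $n$ rounds, during which the members of $\mathcal J$ together request every file.

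We may therefore apply (5) with $\epsilon=0$ to each single member of $\mathcal J$ at the cell server, and to all of $\mathcal J$ at each common server. Add these inequalities, use (4) with $\gamma=1$, and average over the group and its servers. The result is
$$s\ \ge\ s\left(1-\ell_{\rm f}-\frac{2\ell_{\rm c}}s\right)+r-\frac{2\ell_0}s.$$
Together with (11), this gives
$$r\le s\ell_{\rm f}+\frac2s(s\ell_{\rm c}+\ell_0)\le\frac{9\lambda r}v.\qquad∎$$

## VI. Simultaneous SBS Transmissions

With simultaneous transmissions, every server may send as much as the busiest one without increasing the latency. A single scale in the pattern is then enough.

**Theorem 7.** *In the model of Section II, $\Pi_{\rm sim}\le33$ for every user cache size.*

*Proof.* First let $\mu\le1/2$. Take $m=\lceil1/\mu\rceil$ and
$$\mathcal D_x=\{i:\ \lfloor x\rho/m\rfloor<i\le\lfloor(x+1)\rho/m\rfloor\},\qquad x\in[0:m-1].$$
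These sets partition $[\rho]$, so (2) holds. Any $w\le m$ cyclically consecutive sets together contain at least $\lfloor w\rho/m\rfloor$ indices.

Suppose we are given sets $\mathcal E_p\subseteq\mathcal K_p$ and an integer $h\in[0:\rho]$ such that each user $k$ has at most $h$ servers $p$ with $k\notin\mathcal E_p$. Put $w=\lceil hm/\rho\rceil$. Every server $p$ broadcasts the shifts $\sigma$ with $1\le\sigma<w$, and sends its piece of $W_{d_k}$ for each $k\in\mathcal E_p$.

User $k$ receives each broadcast polynomial at $\rho$ points and interpolates it. By (3), shift $\sigma$ reveals $W_{d_k,\omega}(\xi_i)$ for all $i\in\mathcal D_{\omega_k+\sigma}$. The values for $\sigma=0$ are already in the cache. The user thus has at least $\lfloor w\rho/m\rfloor\ge h$ values of each requested segment at the points $\xi_i$. It also receives at least $\rho-h$ values at server points, so it decodes. The latency satisfies
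$$\rho T_{\rm sim}\le\max_p|\mathcal E_p|+\max\{\lceil hm/\rho\rceil-1,\,0\}.\tag{12}$$
On each topology, the oblivious scheme chooses the sets $\mathcal E_p$ and the integer $h$ that minimize this bound.

Now take any scheme that serves $\tau$, and let $L=\max_pL_p$. By (8) with $\mathcal B=\mathcal Z_k$, we have $L\ge1-\mu\ge1/2$. The plan of Theorem 2 therefore has $|\mathcal E_p|\le3L$ and $s_p\le5L$. By (7), we may take $h\le20\gamma L$. Since $\mu m\le3/2$, (12) gives
$$\rho T_{\rm sim}\le3L+20\mu mL\le33L,$$
and the claim follows from (1).

If $\mu>1/2$, let all users cache the same fraction $2\mu-1$ of each file. Apply the scheme above to the remaining fraction $2(1-\mu)$, with $m=2$, $h=\rho$ and empty sets $\mathcal E_p$. The total cached fraction is $\mu$, and each server sends $2(1-\mu)\le2L$ pieces. ∎

## VII. Results and Discussions

We now compare with the scheme of [1]. For an integer $t=\mu K$, a server with $q$ users sends
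$$\frac{\binom K{t+1}-\binom{K-q}{t+1}}{\binom Kt}$$
pieces in that scheme. For fixed $\mu$, this tends to $1/\mu-1$ as $q$ and $K$ grow.

For successive transmissions, let $\gamma\le1/2$, and take $G$ equal cells with one server each, together with $\rho-1$ common servers. As $K\to\infty$, the number of pieces sent by the scheme of [1] tends to $(G+\rho-1)(1/\mu-1)$. Cache splitting, with fractions proportional to $\sqrt G$ for the cell server and to $1$ for each common server, sends at most $(\sqrt G+\rho-1)^2/\gamma$ pieces. The ratio of these quantities tends to $\rho-\gamma$ as $G\to\infty$. Theorem 4 reduces this linear loss to a logarithmic one.

For simultaneous transmissions, the improvement appears even under the independent uniform connections of [1]. Fix $\rho$ and an integer $u\ge2$, and let $\mu=1/(\rho u)$. Let $K\to\infty$ through multiples of $\rho u$, with $P=\lceil K\ln K\rceil$.

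For every fixed $q$ we have $K/P^{1-1/q}\to\infty$. By the standard birthday estimate, some server then has at least $q$ users with probability tending to one. The average latency of the scheme of [1] therefore tends to $(\rho u-1)/\rho$.

Meanwhile, the expected number of cycles in the user–server graph is at most $\sum_{j\ge2}(K\rho^2/P)^j$, which tends to zero. When the graph is a forest, root each nontrivial tree at a user, and let $\mathcal E_p$ consist of the parent of server $p$. Then (12) applies with $h=1$ and gives $T_{\rm sim}\le u/\rho$. On all other topologies, taking $h=\rho$ keeps the latency below $u$. Our average latency is thus at most $u/\rho+o(1)$. For example, with $\rho=8$ and $\mu=1/32$, the limiting average latency falls from $3.875$ to at most $0.5$, with the same server storage.

We have not optimized the constants. In particular, Theorem 5 determines the growth of the price in $\rho$, but gives no numerical information at practical values of $\rho$. Theorems 5 and 6 use clustered topologies, and we do not claim that their losses occur on average under independent uniform connections. Our schemes use a number of segments that is exponential in $K$.

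## VIII. Conclusions

We have studied what advance knowledge of the topology is worth when $N\ge K$ and the servers have capacity $N/\rho$ and encode files separately. With simultaneous transmissions, it is worth at most a constant factor. With successive transmissions in large networks, it is worth a factor $\Theta(\log\rho)$ in the worst case when $M_U\le M_S/2$, and an unbounded factor when $M_U=M_S$ and $\rho\ge2$. Lemma 1 uses the separate encoding of files, and it remains open whether server codes that mix files change these answers.
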